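\documentclass[twocolumn,aps,prl]{revtex4-1}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\Hh}{\mathbf{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Mean Number of Equilibria of Gaussian Random Neural Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wainrib and Touboul argued that the mean number of equilibria of $n$ neurons with independent Gaussian couplings of variance $\sigma^2/n$ tends to one for $\sigma<1$, and grows like $e^{n(\sigma-1)^2}$ just above $\sigma=1$. The transition exists, but this rate is false. The correct rate is cubic. It was found by Stubenrauch \emph{et al.}, and proved by Touboul for the equilibria outside a neighborhood of the origin. This Letter gives a short proof of the corrected statement, with every equilibrium counted. For a bounded $C^2$ sigmoid $S$ with $S(0)=0$ and maximal slope $S'(0)=1$, the mean tends to one for $\sigma<1$ and grows exponentially for every $\sigma>1$. If $S$ is also $C^5$ near $0$ and $S'''(0)<0$, the rate is $\frac{16}{81}(\sigma-1)^3+O((\sigma-1)^4)$ as $\sigma\to1^+$. The random determinant is handled by its second moment and one exact Gaussian integral. The critical behavior comes from comparing an arc of the graph of $S$ with its chord.
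\end{abstract}

\maketitle

Synaptic strengths vary widely from one pair of neurons to the next, and this disorder alone can change what a network does. In spin glasses, the effect of disorder is measured by counting the critical points of the energy~\cite{fyodorov,abc}. A network with asymmetric couplings has no energy, but its equilibria can still be counted~\cite{wt,fk16}. The standard model~\cite{amari,scs} is
\begin{equation}\label{eq:model}
\dot x_i=-x_i+\sum_{j=1}^n J_{ij}S(x_j),\qquad 1\le i\le n,
\end{equation}
with independent weights $J_{ij}\sim\mathcal N(0,\sigma^2/n)$. Throughout, \emph{$S$ is $C^2$, both $S$ and $S'$ are bounded, $S$ vanishes at $0$ and nowhere else, and $S'(0)=1$.} We write $L=\sup|S'|$. A sigmoid that is steepest at the origin, such as $\tanh$, has $L=1$. We never need $S$ to be odd.

For such sigmoids, mean-field theory predicts rest for $\sigma<1$ and chaos for $\sigma>1$~\cite{scs}. Wainrib and Touboul~\cite{wt} proposed that the mean number of equilibria passes at the same point from one to an exponential in $n$. Their rate near $\sigma=1^+$ was
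\begin{equation}\label{eq:c}
c(\sigma)=\log\sigma+\tfrac12(\sigma^{-2}-1)\sim(\sigma-1)^2 .
\end{equation}
This value is incorrect, already for $\tanh$, so their statement has to be amended before it can be proved. Stubenrauch \emph{et al.}~\cite{stubenrauch} obtained the rate $\frac{16}{81}(\sigma-1)^3$ by a nonrigorous saddle-point calculation. Touboul~\cite{touboul} recently proved it, together with a variational formula valid for all $\sigma$, for the equilibria with $\frac1n\sum_iS(x_i)^2$ above a fixed positive cutoff. His proof combines a self-averaging theorem for log-determinants, with error $O(n^{2/3})$, a duality theorem for the variational problem, and an expansion for $S$ of class $C^8$ near $0$.

In this Letter we reach the variational formula and the cubic law by a shorter route. The functional, the Gaussian conditioning and the second moment of the determinant are those of~\cite{stubenrauch,touboul}. Two steps are, to our knowledge, new for this problem. An exact inverse moment replaces the self-averaging theorem, and loses only a power of $n$. A change of variable to arc length cancels the terms of order $(\sigma-1)^2$ before anything is expanded. We use no spectral theorem for random matrices and no concentration inequality, and we never solve the variational problem. We also remove the cutoff, as is needed to see the mean tend to one below the transition.

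Let $A_n(\sigma)$ be the number of $\x\in\R^n$ with $\x=\J S(\x)$, where $S$ acts on each coordinate. The origin is always one of them. For $\kappa>0$ and $\tau\ge0$ put
\[
f_{\kappa,\tau}(x)=\sqrt{\frac{1+\tau S'(x)^2}{2\pi\kappa}}\,
\exp\Big(-\frac{x^2}{2\kappa}-\frac{\tau}{2\sigma^2}\Big).
\]
For a probability density $\mu$ on $\R$ with finite second moment, put $\kappa(\mu)=\sigma^2\int S^2\mu$ and
\[
F(\mu,\tau)=\int\mu\log\frac{f_{\kappa(\mu),\tau}}{\mu},\qquad
\Sigma(\sigma)=\sup_{\mu,\tau}F(\mu,\tau).
\]
We shall prove that, \emph{for every $\sigma>0$,}
\begin{equation}\label{eq:var}
\lim_{n\to\infty}\frac1n\log\E[A_n(\sigma)-1]=\Sigma(\sigma),
\end{equation}
and obtain the following description of the transition.

(i) \emph{If $L=1$ and $\sigma<1$, then $\Sigma(\sigma)\le-c(\sigma)<0$. Hence $\E[A_n(\sigma)]\to1$ exponentially fast.}

(ii) \emph{If $\sigma>1$, then $\Sigma(\sigma)>0$. Hence the topological complexity $C(\sigma)=\lim_n\frac1n\log\E[A_n(\sigma)]$ exists, equals $\Sigma(\sigma)$, and is positive.}

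(iii) \emph{If $L=1$, $S$ is $C^5$ near $0$ and $S'''(0)<0$, then as $\eps\to0^+$,}
\begin{equation}\label{eq:cubic}
C(1+\eps)=\tfrac{16}{81}\,\eps^3+O(\eps^4).
\end{equation}

We start from the Kac--Rice formula~\cite[Theorem 6.2 and Proposition 6.5]{aw}. Let $\Phi$ be an $\R^n$-valued Gaussian field with $C^2$ paths on an open subset of $\R^n$, such that each $\Phi(\x)$ is nondegenerate, with density $p_\x$. The formula says that the mean number of zeros of $\Phi$ is the integral of
\[
\rho(\x)=p_\x(0)\,\E\big[\,|\det\Phi'(\x)|\ \big|\ \Phi(\x)=0\big].
\]
Take $\Phi(\x)=\x-\J S(\x)$ on $\R^n\setminus\{0\}$. Its covariance is $\kappa(\x)\I$, where $\kappa(\x)=\sigma^2|S(\x)|^2/n>0$. Thus $\E[A_n-1]=\int\rho$, and
\[
p_\x(0)=(2\pi\kappa(\x))^{-n/2}e^{-|\x|^2/2\kappa(\x)}.
\]
Set $u=S(\x)/|S(\x)|$, $\xi=\x/|S(\x)|$, $\Pp=\I-uu^T$ and $\D=\operatorname{diag}(S'(x_i))$. The condition $\Phi(\x)=0$ reads $\J u=\xi$, and $\J\Pp$ is independent of $\J u$. So the conditional law of $\Phi'(\x)=\I-\J\D$ is that of $\M+\G\B$, where
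\begin{equation}\label{eq:MB}
\M=\I-\xi(\D u)^T,\qquad \B=\frac{\sigma}{\sqrt n}\Pp\D,
\end{equation}
and $\G$ is an $n\times n$ matrix of independent standard Gaussians.

The main estimate concerns this determinant. \emph{Let $\M,\B$ be any real $n\times n$ matrices, and let $\Delta(t)=e^{-t/2}\det(\M^T\M+t\B^T\B)^{1/2}$. Then for all $t\ge0$,}
\begin{equation}\label{eq:det}
\frac{\Delta(t)}{(n+2)^2}\le\E|\det(\M+\G\B)|\le\sqrt{3n}\sum_{k=0}^n\Delta(k).
\end{equation}
By continuity it suffices to prove this for invertible $\B$. Dividing by $|\det\B|$ and replacing $\M$ by $\M\B^{-1}$, we may assume $\B=\I$.

For the lower bound, append two independent standard Gaussian rows to $\M+\G$. Call the resulting $(n+2)\times n$ matrix $\Hh$, and let $V=\det(\Hh^T\Hh)^{1/2}$. Then $V^{-1}=(2\pi)^{-n/2}\int e^{-|\Hh y|^2/2}dy$. The vector $\Hh y$ is Gaussian with mean $(\M y,0,0)$ and covariance $|y|^2\I_{n+2}$, so
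\begin{align*}
\E[V^{-1}]&=\int_{\R^n}\frac{e^{-|\M y|^2/2(1+|y|^2)}}{(1+|y|^2)^{(n+2)/2}}\,\frac{dy}{(2\pi)^{n/2}}\\
&=\int_{|z|<1}e^{-|\M z|^2/2}\,\frac{dz}{(2\pi)^{n/2}} .
\end{align*}
Here we substituted $z=y/\sqrt{1+|y|^2}$. Its Jacobian is exactly $(1+|y|^2)^{-(n+2)/2}$, which is the reason for adding two rows. Bounding the indicator of the ball by $e^{t(1-|z|^2)/2}$ gives $\E[V^{-1}]\le1/\Delta(t)$. By Jensen's inequality, $\E[V]\ge\Delta(t)$.

It remains to remove the two rows. By the Cauchy--Binet formula, $V$ is at most the sum of the absolute values of the $\binom{n+2}{2}$ maximal minors of $\Hh$. Each of these has the law of $|\det(\M'+\G)|$, where $\M'$ is $\M$ with at most two rows set to zero. Setting a row of $\M$ to zero cannot increase $\E|\det(\M+\G)|$. Indeed, the determinant is linear in that row, and $\E|g|\le\E|m+g|$ for a symmetric variable $g$ and a constant $m$. Hence $\E[V]\le(n+2)^2\,\E|\det(\M+\G)|$, as required.

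For the upper bound we use the second moment, as in~\cite{touboul}. By orthogonal invariance of $\G$, we may take $\M=\operatorname{diag}(m_i)$. Then $\det(\M+\G)=\sum_T\det\G_T\prod_{i\notin T}m_i$, summed over $T\subset\{1,\dots,n\}$. The principal minors $\det\G_T$ are orthogonal in $L^2$ and have second moments $|T|!$. Writing $\prod_i(m_i^2+t)=\sum_k\alpha_kt^k$, with $\alpha_k\ge0$, and using $k!\le3n(k/e)^k$ for $0\le k\le n$, we get
\[
\E[\det(\M+\G)^2]=\sum_{k=0}^n\alpha_k\,k!\le3n\sum_{k=0}^n\Delta(k)^2 .
\]
The Cauchy--Schwarz inequality completes the proof of~\eqref{eq:det}.

We now evaluate $\Delta$ for the matrices~\eqref{eq:MB}, at $t=n\tau/\sigma^2$. With $v=\D u$, the matrix $\M^T\M+t\B^T\B$ equals
\[
(\I+\tau\D^2)-\xi v^T-v\xi^T+(|\xi|^2-\tau)vv^T .
\]
Write $\ip yz=y^T(\I+\tau\D^2)^{-1}z$. By the determinant formula for a rank-two perturbation, this matrix has determinant $Q_\tau\det(\I+\tau\D^2)$, where
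\begin{align*}
Q_\tau&=(1-\ip\xi v)^2+\ip vv\big(|\xi|^2-\ip\xi\xi-\tau\big)\\
&=(1-\ip u{\D\xi})^2-(1-\ip uu)(1-\ip{\D\xi}{\D\xi})\\
&=\ip uw^2+(1-\ip uu)\ip ww .
\end{align*}
The second line uses $|y|^2-\ip yy=\tau\ip{\D y}{\D y}$ for $y=\xi$ and $y=u$. In the third, $w=u-\D\xi$, that is, $w_i=(S(x_i)-x_iS'(x_i))/|S(\x)|$. By Cauchy--Schwarz,
\begin{equation}\label{eq:Q}
(1-\ip uu)\ip ww\le Q_\tau\le|w|^2 .
\end{equation}
Put $\rho_\tau(\x)=\sqrt{Q_\tau}\,\prod_if_{\kappa(\x),\tau}(x_i)$. Then~\eqref{eq:det} says that, for all $\tau\ge0$,
\begin{equation}\label{eq:rho}
\frac{\rho_\tau}{(n+2)^2}\le\rho\le\sqrt{3n}\sum_{k=0}^n\rho_{k\sigma^2/n}.
\end{equation}

To integrate these bounds we use three textbook properties of the entropy $h(\mu)=-\int\mu\log\mu$~\cite{ct}. It is concave. The entropy of a joint density is at most the sum of those of its marginals. Finally, $h(\mu)\le\frac12\log(2\pi e\int x^2\mu)$. With $r(\mu)=\int x^2\mu/\kappa(\mu)$, the last property gives
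\begin{equation}\label{eq:apriori}
2F(\mu,\tau)\le(1+\log r-r)+\Big(\log(1+\tau L^2)-\frac\tau{\sigma^2}\Big).
\end{equation}
In particular $\Sigma$ is finite, and $F\le K-\frac38r$. In the proof of~\eqref{eq:var}, $K$ denotes constants that depend only on $S$ and $\sigma$.

The lower bound in~\eqref{eq:var} is the law of large numbers. It suffices to treat pairs $(\mu,\tau)$ with $F$ finite, $\tau>0$ and $\mu>0$ everywhere. Indeed, by concavity of $h$ and continuity of the other terms, we lose arbitrarily little in $F$ by slightly increasing $\tau$ and mixing $\mu$ with a small multiple of a Gaussian density. Draw $x_1,x_2,\dots$ independently from $\mu$. Both $1-\ip uu$ and $\ip ww$ are ratios of empirical means. They converge almost surely to positive limits, because neither $SS'$ nor $S-xS'$ vanishes identically ($S$ is bounded, hence not linear). Also $\kappa(\x)\to\kappa(\mu)$. So by~\eqref{eq:Q} and~\eqref{eq:rho}, for every $\eta>0$,
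\[
\frac{\rho(\x)}{\prod_i\mu(x_i)}\ge e^{n(F(\mu,\tau)-\eta)}
\]
with probability tending to one. The left side has mean $\int\rho$, so $\liminf\frac1n\log\int\rho\ge\Sigma$.

For the upper bound, fix $\tau\ge0$ and $n\ge4$. Cut $\R^n\setminus\{0\}$ into the shells
\[
\Omega_b=\{be^{-1/n}<\kappa(\x)\le b\},\qquad b=e^{-j/n}\sigma^2\sup S^2,
\]
for $j=0,1,2,\dots$. Since $|S(x)-xS'(x)|\le Kx^2$, on $\Omega_b$ we have
\[
|w|\le K|\x|^2/\sqrt b\le Kn\sqrt b\;e^{|\x|^2/nb}.
\]
The factor $\sqrt b$ is what makes a cutoff unnecessary. Also $f_{\kappa(\x),\tau}\le e^{1/2n}f_{b,\tau}$ there. With $\varphi(x)=f_{b,\tau}(x)e^{x^2/nb}$, we obtain
\[
\int_{\Omega_b}\rho_\tau\le Kn\sqrt b\;I_b,\qquad I_b=\int_{\Omega_b}\prod_i\varphi(x_i)\,d\x .
\]
We bound $I_b$ by an argument of Csisz\'ar~\cite{csiszar}. If $I_b>0$, let $\nu$ be the probability density $I_b^{-1}\prod_i\varphi(x_i)$ on $\Omega_b$, and let $\mu$ be the common density of its coordinates. Then
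\[
\log I_b=h(\nu)+n\int\mu\log\varphi\le n\int\mu\log\frac\varphi\mu .
\]
The number $\kappa(\mu)$ is the $\nu$-mean of $\kappa(\x)$, so it lies in $(be^{-1/n},b]$. Hence $\log(\varphi/f_{\kappa(\mu),\tau})\le3x^2/(2n\kappa(\mu))$. Using $\frac32r\le4(K-F)$, we find
\[
\log I_b\le nF(\mu,\tau)+\tfrac32r(\mu)\le(n-4)\Sigma+4K .
\]
The sum of $\sqrt b$ over all shells is at most $Kn$. By~\eqref{eq:rho}, $\E[A_n-1]\le Kn^4e^{n\Sigma}$, and~\eqref{eq:var} is proved.

Consider first $\sigma<1$ and $L=1$. Then $|S(x)|\le|x|$, so $r\ge\sigma^{-2}>1$. The first bracket in~\eqref{eq:apriori} is therefore at most $-2c(\sigma)<0$, and the second is at most $0$. This proves~(i).

For $\sigma>1$ the two brackets compete, and it is better not to separate them. The factor $\sqrt{1+\tau S'^2}$ in $f_{\kappa,\tau}$ is the speed of the plane curve $x\mapsto(x,\sqrt\tau S(x))$. Introduce its signed arc length, and the gap between the squared arc and the squared chord:
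\begin{align*}
\psi(x)&=\int_0^x\sqrt{1+\tau S'(y)^2}\,dy,\\
\delta(x)&=\psi(x)^2-x^2-\tau S(x)^2\ \ge0 .
\end{align*}
Let $Z$ be a standard Gaussian variable, and let $X=\psi^{-1}(\sqrt\kappa Z)$. Its density is $\gamma_{\kappa,\tau}=(2\pi\kappa)^{-1/2}\psi'e^{-\psi^2/2\kappa}$. Define
\[
U(x)=\frac{\delta(x)}{2\kappa},\qquad W(x)=\frac{\sigma^2S(x)^2}{\kappa}-1,
\]
and write $\E U$ and $\E W$ for the means of $U(X)$ and $W(X)$. Then $\log(f_{\kappa,\tau}/\gamma_{\kappa,\tau})=U+\tau W/2\sigma^2$. Moreover, $\kappa=\kappa(\mu)$ means exactly that $\int W\mu=0$. For this $\kappa$ we therefore have the identity
\begin{equation}\label{eq:arc}
F(\mu,\tau)=\int U\mu-\int\mu\log\frac{\mu}{\gamma_{\kappa,\tau}} .
\end{equation}
Taking $\mu=\gamma_{\kappa,\tau}$ shows that
\begin{equation}\label{eq:trial}
\Sigma(\sigma)\ge\E U\quad\text{whenever}\quad\E W=0 .
\end{equation}

Fix $0<\tau<\sigma^2-1$. Since $|S(X)|\le L\sqrt\kappa|Z|$, dominated convergence shows that $\E W$ is continuous in $\kappa$ and tends to $\sigma^2/(1+\tau)-1>0$ as $\kappa\to0$. It tends to $-1$ as $\kappa\to\infty$, so it vanishes for some $\kappa$. The curve is not a straight line, so $\delta$ is not identically zero, and $\E U>0$. This proves~(ii).

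We turn to the edge of chaos, under the assumptions of~(iii), with $\sigma=1+\eps$ and $\eps\le\frac1{12}$ small. From here on, all constants depend only on $S$. Since $2\partial_\tau F\le(1+\tau)^{-1}-\sigma^{-2}$, only $\tau\le\sigma^2-1$ matters in the supremum. We may thus work in the range
\[
0\le\tau\le3\eps,\qquad 0<\kappa\le2\sup S^2 .
\]
As $S'$ is maximal at $0$, we have $S'(x)=1-ax^2+a_1x^3+O(x^4)$ with $a=-S'''(0)/2>0$. Consequently
\begin{align*}
S(x)^2&=x^2-\tfrac23ax^4+a_2x^5+O(x^6),\\
N(x)&:=\int_0^x\!\!\int_0^x(S'(y)-S'(z))^2\,dy\,dz\\
&\phantom{:}=\tfrac8{45}a^2x^6+a_3x^7+O(x^8),
\end{align*}
for some constants $a_i$. These expansions hold on all of $\R$, because $S'$ is bounded. With $p=S'(y)$ and $q=S'(z)$, the gap $\delta(x)$ is the integral over the same square of
\begin{multline*}
\sqrt{(1+\tau p^2)(1+\tau q^2)}-1-\tau pq\\
=\frac{\tau(p-q)^2}{\sqrt{(1+\tau p^2)(1+\tau q^2)}+1+\tau pq}.
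\end{multline*}
The denominator lies in $[2,2+2\tau]$, so $\delta=\frac\tau2(1+O(\tau))N$.

Next, $|x|\le|\psi(x)|\le\sqrt{1+\tau}\,|x|$ gives $X=\sqrt\kappa Z(1+O(\tau))$. Hence $\E[X^k]=\kappa^{k/2}(\E[Z^k]+O(\tau))$ for $k\le8$. For $k=2$ we use the sharper estimate $\psi(x)=\sqrt{1+\tau}\,x+O(\tau|x|^3)$, which gives $\E[X^2]=\kappa/(1+\tau)+O(\tau\kappa^2)$. The odd moments of $Z$ vanish, $\E[Z^4]=3$ and $\E[Z^6]=15$. Therefore
\begin{align}
\E U&=\tau\kappa^2\big(\tfrac23a^2+O(\eps+\kappa)\big),\label{eq:EU}\\
\E W&=2\eps-\tau-2a\kappa+O(\eps^2+\kappa^2).\label{eq:EW}
\end{align}

Take $\tau=2\eps/3$. By~\eqref{eq:EW} and continuity, $\E W$ vanishes at some $\kappa$ with $a\kappa=2\eps/3+O(\eps^2)$. Then~\eqref{eq:trial} and~\eqref{eq:EU} give $\Sigma\ge(2/3)^4\eps^3-O(\eps^4)$, which is half of~\eqref{eq:cubic}.

For the other half, take any $(\mu,\tau)$ with $F(\mu,\tau)\ge0$ and $\tau\le3\eps$, and let $\kappa=\kappa(\mu)$. As in~\cite{touboul}, we attach a multiplier $\theta$ to the constraint $\int W\mu=0$. By~\eqref{eq:arc} and Jensen's inequality,
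\[
F=\int\mu\log\frac{\gamma_{\kappa,\tau}\,e^{U+\theta W}}{\mu}\le\log\E\big[e^{U(X)+\theta W(X)}\big].
\]
We have $0\le U(X)\le\tau Z^2/2$, $U(X)=O(\tau\kappa^2Z^6)$ and $|W(X)|\le1+2Z^2$. For $|\theta|\le\frac1{16}$, the exponent is thus at most $1+Z^2/4$ in absolute value. The inequalities $e^s\le1+s+s^2e^{|s|}$ and $\log s\le s-1$ then give
\[
F\le\E U+\theta\,\E W+K_1(\tau^2\kappa^4+\theta^2),
\]
with a constant $K_1\ge8$. Since $|\E W|\le1$, we may choose $\theta=-\E W/2K_1$. With~\eqref{eq:EU}, this yields
\begin{equation}\label{eq:penalty}
0\le F\le\tau\kappa^2\big(\tfrac23a^2+O(\eps+\kappa)\big)-\frac{(\E W)^2}{4K_1}.
\end{equation}

This inequality forces $\kappa=O(\eps)$. On one hand, it gives $|\E W|=O(\sqrt\eps\,\kappa)$. On the other hand, $x^2-S(x)^2$ is positive for $x\ne0$ and equivalent to $\frac23ax^4$ at $0$, so on any bounded set it is at least a positive multiple of $x^4$. Restricting to $|Z|\le1$, we get $\E[X^2-S(X)^2]\ge\kappa^2/K_2$ for some constant $K_2$. As $\E[X^2]\le\kappa$, it follows that $\E W\le3\eps-\kappa/K_2$. Thus $\kappa/K_2\le3\eps+O(\sqrt\eps\,\kappa)$, which proves the claim for small $\eps$.

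Now~\eqref{eq:EW} shows that $\E W=O(\eps)$ and $\tau+2a\kappa=2\eps-\E W+O(\eps^2)$. By the inequality of arithmetic and geometric means,
\[
\tau(a\kappa)^2\le\Big(\frac{\tau+2a\kappa}3\Big)^3=\Big(\frac{2\eps}3\Big)^3+O(\eps^2|\E W|+\eps^4).
\]
Insert this in~\eqref{eq:penalty}. Completing the square, $O(\eps^2|\E W|)-(\E W)^2/4K_1\le O(\eps^4)$. We conclude that $F\le(2/3)^4\eps^3+O(\eps^4)$, and (iii) is proved.

The argument also shows what the function~\eqref{eq:c} measures. Apply~\eqref{eq:det} with $\M=\I$ and $\B=\sigma\I/\sqrt n$. For $\sigma>1$ it gives $\E|\det(\I-\J)|=e^{nc(\sigma)}$ up to powers of $n$. So Ref.~\cite{wt} has the correct rate for the Jacobian at the origin. The step that fails is the replacement of the whole Kac--Rice integral by this one determinant. In~\eqref{eq:arc}, the determinant supplies the arc and the Gaussian density supplies the chord, and only their difference $\delta\approx\frac4{45}a^2\tau x^6$ is left. With $\tau$, $\kappa$ and $x^2$ all of order $\eps$, the ratio $\delta/2\kappa$ is of order $\eps^3$. Mean-field theory puts the maximal Lyapunov exponent at order $\eps^2$~\cite{scs}. As noted in~\cite{touboul}, topological and dynamical complexity then share their threshold but not their critical exponent.

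The transition proposed in~\cite{wt} thus holds for the full mean count of equilibria, with a cubic onset for smooth sigmoids with $S'''(0)<0$. The bound~\eqref{eq:det} places no condition on $\M$ or $\B$, so it is available in other Kac--Rice problems whose conditioned Jacobian has the form $\M+\G\B$. Our results concern Gaussian weights and the mean of $A_n$ only. They do not determine its typical value, which replica calculations for a related network place below the mean~\cite{yang}.

\end{document}
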